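# The Backbone Method for Optimal Decision Trees Can Need Exponentially Many Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backbone method fits sparse models on subsets that hold a fraction $\beta$ of the features, and keeps the features that these models use. For sparse regression with independent Gaussian features, logarithmically many subproblems are known to suffice. We show that this fails for optimal classification trees, even with the same features and noiseless labels.

Fix $\beta$, and let the labels come from a tree of depth $D$ with $k$ relevant features, where $\log k=o(D)$ and $D=o(k)$. If subproblems are solved to optimality with depth at most $4D/3$, the worst-case number of subproblems needed to beat random guessing by $1/k$ is $\beta^{-(1+o(1))k}$. This is the cost of waiting for one subproblem to contain every relevant feature. The lower bound holds for every adaptive choice of subsets, for both the misclassification and the Gini objective, and for every positive complexity penalty. We prove it for population objectives and for sufficiently large samples.

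For uniformly sampled subsets and population-optimal Gini trees with any depth limit between $D^2$ and $o(k)$, the number is $\max(\beta,1-\beta)^{-(1+o(1))k}$. In contrast, if the data points are reweighted between subproblems, $O(\beta^{-D})$ subproblems reach any fixed accuracy, given enough samples.

## 1 Introduction

Optimal classification trees (Bertsimas and Dunn, 2017) are accurate and easy to read, but the algorithms that compute them handle a limited number of features. The *backbone method* of Bertsimas and Digalakis (2022) works around this limit. It solves $M$ subproblems, each restricted to a fraction $\beta$ of the features. The features that appear in the solutions form the *backbone set*, on which one final model is fitted.

For sparse regression with independent Gaussian features, Bertsimas and Digalakis prove that logarithmically many random subproblems place all $k$ relevant features in the backbone. For trees, they define the backbone through optimal trees on the subproblems and report good results with a heuristic solver, but they give no guarantee. We ask how far their regression guarantee extends to trees.

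There are two natural answers. Each leaf of a tree of depth $D$ involves at most $D$ features, so it is seen in full after about $\beta^{-D}$ subproblems. The whole tree involves up to $k=2^D-1$ features, and it is seen in full after about $\beta^{-k}$ subproblems.

We show that *the second answer is correct in the worst case*, even if the subsets are chosen adaptively. The obstacle is not a lack of signal. A subproblem may contain complete leaves of the true tree, and its optimal solution still ignores them because it has a slightly better use for its depth. Reweighting the data points removes the obstacle and achieves the first answer.

### 1.1 Advances in Feature Subsampling for Trees

The backbone method is a wrapper in the sense of Kohavi and John (1997), and it samples features as in the random subspace method of Ho (1998). Reducing the input of an exact tree solver remains an active topic (McTavish et al., 2022; Tu and Fan, 2026).

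The closest analysis is that of Sutera et al. (2018), who study random and adaptive subspaces with infinite samples and trees of unrestricted depth. They show that strongly relevant features are never masked when the relevant features fit in a subproblem. Their hardest scenario, an interaction of order $r$, costs about $\beta^{-r}$ subproblems. A tree of depth $D$ on independent features has no interaction of order above $D$, so this scenario gives only $\beta^{-D}$. We know of no larger lower bound on the number of subproblems for such trees.

### 1.2 Lower Bounds for Decision Trees

Masking of one feature by another is well known for *greedy* trees (Louppe et al., 2013). Tan et al. (2024) show that greedy trees need exponentially many samples on sparse targets that optimal trees learn easily. Blanc et al. (2023) mislead greedy search by mixing a parity with a randomly chosen feature. We borrow this kind of decoy, but it must now mislead a globally optimal tree, with noiseless labels, on almost every feature set.

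To achieve this, we obtain the decoy's randomness from the features that a subproblem omits. The tool is a linear resilient function (Chor et al., 1985) applied to a small sample of features, as in locally computable extractors (Vadhan, 2004). Our treatment of adaptivity follows the hidden-set argument for value oracles (e.g., Mirrokni et al., 2008).

### 1.3 Outline & Contributions

All our results concern independent Gaussian features and noiseless labels produced by a tree. For fixed $\beta$, they are as follows.

- We construct a tree on which every adaptive choice of feature sets needs $\beta^{-(1-o(1))k}$ optimal subproblems of depth at most $4D/3$, provided $\log k=o(D)$ and $D=o(k)$. Uniform sampling matches this rate. Already at a suitable depth $D=O(\log k)$, the bound is exponential in $k$, and hence doubly exponential in $D$.
- For uniform sampling and population-optimal Gini trees, we determine the rate when the depth limit is between $D^2$ and $o(k)$, in the same regime. It is still exponential in $k$, and it is worst at $\beta=1/2$.
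- We show that boosting weights reduce the number of subproblems to $O(\beta^{-D})$ for any fixed accuracy, given enough samples. The output is still a single tree of depth $D$.

Section 2 sets up the model. Section 3 states the lower bounds and their converses, Section 4 gives the reweighted method, and Section 5 concludes. The proofs are in the appendices.

## 2 The Backbone Method with Optimal Trees

**Model and Assumptions.** All trees use splits of the form $x_j<\theta$, and $|T|$ is the number of splits of $T$.

**Assumption 1.** The features are $x\sim\mathcal N(0,I_p)$ and the label is $y=f(x)\in\{-1,1\}$. The function $f$ is computed by a tree of depth at most $D$ that splits on at most $k$ distinct features, called *relevant*.

For $a\in\{1,2\}$, define the *gain* and the *risk* of a tree by
$$G(T)=\sum_{\text{leaves }L}\mathbb P(L)\,\big|\mathbb E[y\mid L]\big|^a,\qquad R(T)=\frac{1-G(T)}2 .$$
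The risk is the misclassification error when $a=1$ and the Gini impurity when $a=2$.

**Subproblems.** A subproblem consists of a feature set $\mathcal P$, a depth limit $d$ and a penalty $\lambda>0$. Its solution is
$$\operatorname{argmin}\big\{R(T)+\lambda|T| :\ T\text{ has depth at most }d\text{ and splits only on }\mathcal P\big\}.\tag{1}$$
Ties are broken by a fixed rule that depends only on the set of minimizers. This is the subproblem of Bertsimas and Digalakis without a minimum leaf size. We use population risks unless stated otherwise.

**Wrappers.** A *wrapper* is a randomized algorithm that poses $M$ subproblems, each with $|\mathcal P|\le\beta p$, where $0<\beta<1$. It sees each solution, with the probability and mean label of every leaf, before it chooses the next triple $(\mathcal P,d,\lambda)$. It has no other access to the data. It outputs a backbone $\mathcal B$, which may be any set of features used by its trees, or any set of at most $\beta p$ features.

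*Uniform sampling* is the wrapper that draws independent uniform sets of exactly $\beta p$ features, assumed to be an integer, and outputs all the features that its trees use. By "large $p$" we mean large in terms of $k$ and $\beta$.

We write $\operatorname{err}(\mathcal B)$ for the least misclassification error of *any* classifier that uses only the features in $\mathcal B$. A lower bound on it therefore applies however the final model is fitted.

## 3 The Limits of Feature Subsampling

The lower bounds hold for parameters that satisfy
$$p\ge k\ge k_0,\qquad 0<\eta\le\tfrac14,\qquad \frac{1000\log_2k}{\eta}\le D\le\eta k .\tag{2}$$
Here $k_0$, and $C$ below, are absolute constants. We have not optimized any constant.

### 3.1 Adaptive Feature Sets

**Theorem 1.** *Let $a\in\{1,2\}$.*

*(a) Under (2), there is an $f$ satisfying Assumption 1 with the following property. If the features are permuted uniformly at random, every wrapper whose depth limits are at most $4D/3$ satisfies*
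$$\mathbb P\Big(\operatorname{err}(\mathcal B)<\frac12-\frac1k\Big)\le (M+1)\,(e/\eta)^{\eta k}\,\beta^{(1-2\eta)k}.$$

*(b) Suppose that (1) uses the empirical risk on one sample of $n$ independent points, that all penalties are at least $\lambda$, and that $n\ge C\,8^D\lambda^{-2}\log(np)$. Then (a) holds with $1/n$ added to the right-hand side.*

*(c) Conversely, for every $f$ satisfying Assumption 1 and large $p$, uniform sampling with $d=D$ and $M\ge2\beta^{-k}\log(1/\rho)$ gives $\operatorname{err}(\mathcal B)\le2^D\lambda$ with probability at least $1-\rho$.*

The proof is in Appendix B. To interpret the result, fix $\beta$. If $\log k=o(D)$ and $D=o(k)$, we can let $\eta\to0$, and the worst-case number of subproblems is $\beta^{-(1+o(1))k}$. Adaptivity therefore does not improve the exponential rate.

If instead $\eta$ is a small constant, we can take $D=O(\log k)$, and success with probability $1/2$ still requires $M\ge\beta^{-k/2}$. With $\lambda=2^{-D}/k$, part (b) then needs only $n=\operatorname{poly}(k)\log p$ samples. On such a sample, solving (1) once on all features with $d=D$ gives risk at most $2/k$ with high probability.

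Part (a) covers the hierarchical backbone algorithm, subproblems of varying size, and schemes that carry selected features into later subproblems. Marginal screening at the population level does not help either, because in our example $y$ is independent of each single feature.

**Idea of the Construction.** The true tree reads a short *address*, which selects a few of many *key* features. A hash of these keys determines the rule for the label. Unless a subproblem holds nearly all the keys, the hash is unpredictable at all but a $k^{-7}$ fraction of the addresses. What remains is a weak signal on a third group of features, the *decoys*.

The product of the decoys' signs is a factor of the label, so a subproblem that omits a decoy sees nothing. When all decoys are present, a spare level of the tree can be used to cut off the tail of a decoy. This gains $\Omega(k^{-6})$, which is more than the keys offer. The solution therefore contains no key and reveals nothing about where the keys are.

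### 3.2 Deeper Trees

One may try to escape Theorem 1 by allowing deeper trees in the subproblems. With uniform sampling, a fixed $\beta$ and the Gini objective, the cost remains exponential.

**Theorem 2.** *Let $a=2$, let $\bar\beta=\max(\beta,1-\beta)$, and consider uniform sampling.*

*(a) Under (2), there is an $f$ satisfying Assumption 1 such that, for all depth limits at most $\eta k/2$ and all positive penalties,*
$$\mathbb P\Big(\operatorname{err}(\mathcal B)<\frac12-\frac1k\Big)\le 2M\,(e/\eta)^{\eta k}\,\bar\beta^{\,(1-2\eta)k}.$$

*(b) Conversely, let $f$ satisfy Assumption 1, let $p$ be large, let $d\ge D^2$, and let $\lambda$ be small enough in terms of $f$ and $D$. Then $M\ge2\beta^{-D}\bar\beta^{-k}\log(k/\rho)$ gives $\operatorname{err}(\mathcal B)=0$ with probability at least $1-\rho$.*

The proof is in Appendix C. When $\log k=o(D)$ and $D^2\le d=o(k)$, the worst-case number of subproblems is thus $\bar\beta^{-(1+o(1))k}$. At $\beta=1/2$, the value used in most experiments of Bertsimas and Digalakis, it is $2^{(1+o(1))k}$.

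With $\beta=D/k\le1/2$, part (b) needs only $k^{O(D)}$ subproblems. Deep trees and small subproblems together therefore avoid the exponential cost when $D=o(k/\log k)$. In particular, some depth restriction is necessary in Theorem 1.

## 4 The Reweighted Backbone

Theorem 1 leaves one freedom unused: the subproblems may weight the data points differently. We use the weights of Gentle AdaBoost (Friedman et al., 2000).

**Algorithm 1 (Reweighted backbone).** The input is a sample $(x^i,y^i)_{i\le n}$. Set $F=0$ and $\mathcal B=\emptyset$, and repeat the following steps $M$ times.

1. Give point $i$ a weight proportional to $\exp(-y^iF(x^i))$.
2. Draw a uniform set $\mathcal P$ of $\beta p$ features.
3. Find a tree of depth at most $D$ on $\mathcal P$ with the least weighted Gini impurity, and add its features to $\mathcal B$.
4. Add to $F$ the function that maps $x$ to the weighted mean label in its leaf, or to $0$ if the leaf is empty.

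Return a tree of depth at most $D$ on $\mathcal B$ with the least unweighted training error.

**Theorem 3.** *Under Assumption 1, let $\beta p\ge D^2$, $n\ge2$, $0<\rho<1$ and $M=\lceil8\beta^{-D}\log(1/\rho)\rceil$. Then Algorithm 1 has $|\mathcal B|\le M2^D$, and the expected misclassification error of its output is at most*
$$2\rho+C\sqrt{M2^D\log(np)/n}.$$

For fixed $\beta$ and $\rho$ and $D=O(\log k)$, this uses $\operatorname{poly}(k)$ subproblems and $\operatorname{poly}(k)\log p$ samples, whereas Theorem 1 forces exponentially many subproblems without reweighting.

McTavish et al. (2022) already use boosted ensembles to choose the input of an optimal tree solver, and the proof in Appendix D follows the standard analysis of Schapire and Singer (1999). The role of Theorem 3 is to show that the exponential cost comes from keeping the weights fixed.

## 5 Concluding Remarks

The logarithmic guarantee for the backbone of sparse regression does not extend to optimal trees. In the regime of Theorem 1, no choice of feature sets has a better worst-case rate than waiting for a subproblem that contains all the relevant features. Reweighting the data points replaces $k$ by $D$ in the exponent.

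Our examples are worst-case constructions and do not contradict the method's good performance on typical data. We have not analyzed heuristic subproblem solvers, minimum leaf sizes, or screening on finite samples. It also remains open where, between depth $4D/3$ and depth $D^2$, adaptive wrappers with the Gini objective stop needing exponentially many subproblems.

## Appendix A: Preliminaries

We identify each node of a tree with its box, and we ignore null sets.

**Grid Trees.** Cut the range of each feature into finitely many intervals, called *cells*, so that $f$ depends only on the cells. Irrelevant features have a single cell. In a *grid tree*, every split is at a cell boundary and has two children of positive probability. There are finitely many grid trees.

**Lemma 1.** *For every tree $T$ there is a random grid tree $T_U$, obtained by moving thresholds and deleting splits, such that $G(T)\le\mathbb E\,G(T_U)$.*

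*Proof.* Let $U_j$ be the quantile of $x_j$ within its cell. The vector $U$ is independent of the cells. Given $U$, the value $x_j$ is an increasing function of its cell, so every split becomes a split at a cell boundary or has a null child. Replacing each split of the second kind by its other subtree gives $T_U$. By Jensen's inequality,
$$G(T)=\mathbb E\big|\mathbb E[y\mid\text{leaf}]\big|^a\le\mathbb E\big|\mathbb E[y\mid\text{leaf},U]\big|^a=\mathbb E\,G(T_U).\qquad\square$$

**The Hash.** Assume (2), and set
$$b=\lceil2\log_2k\rceil+1,\qquad \ell=\lceil8\log_2k\rceil,\qquad t=\Big\lceil\frac{8(b+\ell+2)}\eta\Big\rceil,\qquad\delta=2^{1-b}.$$
For $k_0$ large,
$$\ell+t+1\le\frac{100\log_2k}{\eta}\le \frac D{10},\qquad \frac1{2k^2}\le\delta\le\frac1{k^2}.\tag{3}$$

**Lemma 2.** *Let $(1-\eta)k\le K\le k$. There are matrices $H_w\in\mathbb F_2^{b\times K}$, indexed by $w\in\mathbb F_2^\ell$ and each with at most $t$ nonzero columns, that have the following properties.*

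*(i) Every nontrivial combination of the rows of any $H_w$ has at least $\ell+3$ ones.*

*(ii) For every $J\subseteq[K]$ with $|J|\ge\eta K$, all but a $k^{-7}$ fraction of the $w$ are $J$-good, meaning that every nontrivial combination of the rows of $H_w$ has at least two ones in $J$.*

*Proof.* Generate a matrix by drawing $t$ distinct columns uniformly, one at a time, and filling them with independent fair bits. A fixed nontrivial row combination has independent fair bits in these columns. Since $\ell+3\le t/4$, Hoeffding's inequality shows that (i) fails with probability at most $2^be^{-t/8}\le1/2$.

Fix $J$, and let $Y$ be the number of ones that a fixed combination has in $J$. Since $t\le\eta k/10\le\eta K/2$, each draw adds to $Y$ with conditional probability at least $\eta/4$. Hence
$$\mathbb P(Y\le1)\le2\,\mathbb E\,2^{-Y}\le2(1-\eta/8)^t\le2^{-b-\ell-1}.$$

Now draw the $H_w$ independently, each conditioned on (i). Each $w$ fails to be $J$-good with probability at most $2\cdot2^b\cdot2^{-b-\ell-1}=2^{-\ell}$. The probability that at least $k$ of them fail is at most $\binom{2^\ell}{k}2^{-\ell k}\le1/k!<2^{-k}$. A union bound over $J$ gives (ii), because $k2^{-\ell}\le k^{-7}$. $\square$

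Both constructions have $\ell$ *address features* and $K$ *key features*. Each of these has two cells, separated at $0$. Their sign bits form the vectors $w$ and $z$, and the *hash* is $h=H_wz$. Given $w$ and some bits of $z$, the hash is uniform whenever every nontrivial row combination has a one outside those bits, because the remaining columns then have rank $b$.

**Two Estimates.** First, place the $K$ keys uniformly at random in distinct positions, and fix a set that holds at most a fraction $\gamma$ of the positions. A union bound gives
$$\mathbb P(\text{the set misses fewer than }\eta K\text{ keys})\le\binom K{\lfloor\eta K\rfloor}\gamma^{K-\lfloor\eta K\rfloor}\le(e/\eta)^{\eta k}\gamma^{(1-2\eta)k}.\tag{4}$$

Second, let $J$ be the set of keys missing from $\mathcal P$, with $|J|\ge\eta K$. Suppose that $\mathbb E[y\mid w,x_{\mathcal P}]=g(x_{\mathcal P})$ for all $J$-good $w$, where $|g|\le1$. Let $v$ be a box that does not constrain the address. The leaves of any tree on $\mathcal P$ rooted at $v$ satisfy $\sum_L|\mathbb E[(y-g)1_L]|\le2k^{-7}\mathbb P(v)$. Since $|\cdot|^a$ is $2$-Lipschitz on $[-1,1]$,
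$$\Big|\sum_L\mathbb P(L)\big(|\mathbb E[y\mid L]|^a-|\mathbb E[g\mid L]|^a\big)\Big|\le4k^{-7}\,\mathbb P(v).\tag{5}$$

## Appendix B: Proof of Theorem 1

### B.1 The Construction

Let $N$ be the largest even integer that is at most $D-\ell-t-1$. By (3), $N\ge0.9D-1$, so $4D/3\le3N/2$. We use $N$ *decoy features* $x_1,\dots,x_N$, together with $\ell$ address features and $K=k-N-\ell\ge(1-\eta)k$ keys.

Put $\varepsilon=1/(200N^2)$, and choose $\theta$ with $\mathbb P(|x_i|>\theta)=\varepsilon$. Each decoy has four cells, separated at $-\theta$, $0$ and $\theta$. The two outer cells are its *tails*. Let $\tau_i=1\{|x_i|>\theta\}$. Let $c_i=1$ for $i\le N/2$ and $c_i=-1$ otherwise. Define
$$\chi=\prod_{i=1}^N\operatorname{sign}(x_i),\qquad Q=1+2\sum_{i=1}^Nc_i\tau_i=1+\sum_{i=1}^Nc_i(2\tau_i-1).$$

Assign a $\pm1$-valued function $\phi_h$ to each $h\in\mathbb F_2^b$ as follows.

- For each $i$, two values of $h$ receive $c_i(2\tau_i-1)$.
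- Two further values receive the constant $1$.
- Half of the remaining values receive $1$, and the other half receive $-1$.

Then $2^{-b}\sum_h\phi_h=\delta Q$, and $|\delta Q|\le\delta(N+1)\le1/k$. The target is
$$f=\chi\cdot\phi_{H_wz}.$$
A tree computes $f$ by reading the address, at most $t$ keys, the $N$ signs, and at most one tail threshold. Its depth is at most $\ell+t+N+1\le D$, so Assumption 1 holds.

For fixed $w$ and $z$, the label is, up to sign, a product over $i$ of odd $\pm1$-valued functions of $x_i$. In particular, $y$ is a fair sign independent of any set of features that omits a decoy.

### B.2 Proof

**High-Level Approach.** Call a feature set *blind* if it misses a decoy or misses at least $\eta K$ keys. We first analyze the signal $\chi Q$ alone (Lemma 3). We then show that the solution on a blind set uses only decoys (Lemma 4). Finally, we show that a wrapper is unlikely to find a set that is not blind.

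**Analysis of the Decoy Signal.** For a node $v$ of a grid tree, let $I_i(v)$ be the interval to which it confines $x_i$. Put
$$m(v)=\mathbb E[Q\mid v],\qquad q(v)=1+2\sum_{i:\ I_i(v)\text{ is a tail}}c_i .$$
If $I_i(v)$ is not a tail, then $\mathbb E[\tau_i\mid v]\le\varepsilon$. Hence $m(v)$ is within $2N\varepsilon$ of the odd integer $q(v)$.

A split on decoy $i$ at $\pm\theta$ is a *peel*. It confines $x_i$ to a tail in one child, the *tail child*. A peel at $v$ is *useful* if $a=2$, or if $a=1$ and $q(v)=-c_i$. A split is *regular* if it is one of the following:

- a split at $0$ on a decoy whose interval is $\mathbb R$;
- a useful peel on a decoy whose interval is $(-\infty,0)$ or $(0,\infty)$.

All other splits, including those on non-decoy features, are *irregular*.

Let $\pi(v)$ be the conditional probability of the tail child if the split at $v$ is a useful peel, and let $\pi(v)=0$ otherwise. Regular peels have $\pi(v)=\varepsilon$. Irregular splits have $\pi(v)\le(\varepsilon/2)/(1-\varepsilon/2)\le2\varepsilon/3$.

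Let $j(v)$ be the conditional average of $|m|^a$ over the two children, minus $|m(v)|^a$. We claim that
$$|j(v)-2a\,\pi(v)|\le4N\varepsilon^2.\tag{6}$$
There are four cases. In the last two, $\pi'\le\varepsilon$ denotes the conditional probability of the tail child.

- A split on a non-decoy feature leaves $m$ unchanged, so $j(v)=0$.
- A split on a decoy at $0$ leaves $q$ unchanged and moves $m$ by at most $2\varepsilon$. So $j(v)=0$ if $a=1$, and $0\le j(v)\le4\varepsilon^2$ if $a=2$.
- For a peel with $a=2$, put $\bar\tau=\mathbb E[\tau_i\mid v]\in[\pi',\varepsilon]$. Then $j(v)=4\pi'(1-\bar\tau)^2/(1-\pi')$, which lies in $[4\pi'-8\varepsilon^2,\,4\pi']$.
- For a peel with $a=1$, the sign of $m$ can change only in the tail child, and it does so exactly when $q(v)=-c_i$. If it does not change, $j(v)=0$. If it does, $j(v)=2\pi'|m(\text{tail child})|$, and the last factor is within $2N\varepsilon$ of $1$.

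For a grid tree $S$ rooted at $v$, define
$$\Gamma(S)=\sum_L\mathbb P(L\mid v)\,|\mathbb E[\chi Q\mid L]|^a .$$

**Lemma 3.** *Let $v$ be reached from the root by regular splits, and let $u$ be the number of decoys not yet split. Let $r\ge u+1$ satisfy $\operatorname{depth}(v)+r\le3N/2$. Then there is a grid tree $S^*$ rooted at $v$ that uses only decoys, has depth at most $r$, has at most $2^uN$ splits, and satisfies*
$$\Gamma(S^*)\ge\Gamma(S)+\varepsilon/3$$
*for every grid tree $S$ rooted at $v$ that has depth at most $r$ and an irregular first split.*

*Proof.* Put $s=r-u\ge1$, and note that $r\le2N$.

Call a leaf *signed* if $\chi$ is constant on it. On a signed leaf, $|\mathbb E[\chi Q\mid L]|=|m(L)|$. On any other leaf, some $I_i(L)$ becomes symmetric about $0$ after at most one tail is removed, and that tail has conditional probability at most $\varepsilon$. Since $\chi Q$ is odd in $x_i$, such a leaf has $|\mathbb E[\chi Q\mid L]|\le(N+1)\varepsilon\le1/4$, whereas $|m(L)|^a\ge3/4$.

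Follow a random point of $v$ down a tree $S$ of depth at most $r$. Let $\Pi$ be the sum of $\pi$ along its path, and let $\nu$ be the probability that its leaf is not signed. The quantities $j$ telescope, so (6) gives
$$\Gamma(S)\le|m(v)|^a+2a\,\mathbb E\Pi+8N^2\varepsilon^2-\nu/2,\tag{7}$$
$$\Gamma(S)\ge|m(v)|^a+2a\,\mathbb E\Pi-8N^2\varepsilon^2\qquad\text{if }\nu=0.\tag{8}$$

Suppose that the first split of $S$ is irregular. The path enters a tail child with probability at most $r\varepsilon$. If it enters none and ends in a signed leaf, it contains a split at $0$ for each of the $u$ unsplit decoys. These splits have $\pi=0$. The path has at most $s$ other splits, and the irregular first split is one of them. In this case, therefore, $\Pi\le(s-\frac13)\varepsilon$. In all cases $\Pi\le r\varepsilon$, so
$$\mathbb E\Pi\le(s-\tfrac13)\varepsilon+r\varepsilon(r\varepsilon+\nu).$$
Since $2ar\varepsilon\le1/2$, inequality (7) yields
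$$\Gamma(S)\le|m(v)|^a+2a(s-\tfrac13)\varepsilon+24N^2\varepsilon^2.$$

We now build $S^*$. First split all $u$ unsplit decoys at $0$. Then, in each of the $2^u$ resulting boxes, peel $s$ decoys with $c_i=-\operatorname{sign}q(v)$ in succession, making every tail child a leaf. Enough such decoys are available, because the number of peels above $v$ is
$$\operatorname{depth}(v)-(N-u)\le N/2-s.$$
This also shows that $s\le N/2$, so $S^*$ has at most $2^u(s+1)\le2^uN$ splits.

All these peels are useful. For $a=1$, the reason is that regular splits keep $q$ in $\{-1,1\}$. Hence
$$\mathbb E\Pi=\sum_{i=0}^{s-1}(1-\varepsilon)^i\varepsilon\ge s\varepsilon-s^2\varepsilon^2 .$$
All leaves of $S^*$ are signed, so (8) gives $\Gamma(S^*)\ge|m(v)|^a+2as\varepsilon-9N^2\varepsilon^2$. Therefore
$$\Gamma(S^*)-\Gamma(S)\ge2\varepsilon/3-33N^2\varepsilon^2\ge\varepsilon/3.\qquad\square$$

**Analysis of Blind Subproblems.**

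**Lemma 4.** *Let $\mathcal P$ be blind, $d\le4D/3$ and $\lambda>0$. Let $\mathrm{OPT}$ be the least objective value in (1) among trees that split only on decoys in $\mathcal P$. Every feasible tree with a non-decoy split has objective value at least $\mathrm{OPT}+\lambda/2$.*

*Proof.* If $\mathcal P$ misses a decoy, every tree has gain $0$ and the claim is clear. So assume that $\mathcal P$ contains all decoys and misses a set $J$ of at least $\eta K$ keys. For $J$-good $w$ we have $\mathbb E[y\mid w,x_{\mathcal P}]=\delta\chi Q$, so (5) applies with $g=\delta\chi Q$.

Let $n_1(T)$ and $n_2(T)$ count the decoy and non-decoy splits of $T$. We charge the latter half price by setting
$$W(T)=G(T)-2\lambda\, n_1(T)-\lambda\, n_2(T).$$
The objective equals $(1-W(T))/2+\lambda n_2(T)/2$. It therefore suffices to show that some tree on the decoys maximizes $W$ among feasible trees. By Lemma 1, some grid tree $T$ maximizes $W$.

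Call a leaf of $T$ *critical* if its path splits on all $N$ decoys and on at least $\ell+3$ keys.

*Case 1: no leaf is critical.* For a leaf $L$, let $L^\circ$ be the box defined by its decoy constraints alone. We claim that $\mathbb E[y\mid L]=\mathbb E[y\mid L^\circ]$. If a decoy is unsplit, both sides vanish. Otherwise at most $\ell+2$ keys are fixed, and by Lemma 2(i) both sides equal $\delta\,\mathbb E[\chi Q\mid L^\circ]$.

Now fix the non-decoy features at an independent random value. This turns $T$ into a tree on the decoys with at most $n_1(T)$ splits. By the claim, its expected gain is $G(T)$. Some such tree therefore also maximizes $W$.

*Case 2: some leaf $L$ is critical.* We derive a contradiction. Let $v$ be the first node on the path to $L$ with an irregular split, and let $u$ be the number of decoys that are unsplit at $v$. Since $L$ is critical, $r=d-\operatorname{depth}(v)\ge u+\ell+3$. So Lemma 3 applies.

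We first show that the penalty is small. In the subtree rooted at the parent of $L$, choose a node whose two children are leaves. Each of these leaves $L'$ lies inside $v$ and fixes at least $\ell+2$ keys. The integral of an odd $\pm1$-valued function of $x_i$ over $\{x_i\in I\}$ has absolute value at most $\min\{\mathbb P(x_i\in I),\frac12\}$. By the product form of $y$, the contribution of $L'$ to $G$ is therefore at most
$$|\mathbb E[y1_{L'}]|\le2^{-\ell-2}\prod_{i=1}^N\min\big\{\mathbb P(x_i\in I_i(L')),\tfrac12\big\}\le2^{-\ell-2-u}\,\mathbb P(v).$$
Merging the two leaves saves at least $\lambda$ in penalty and cannot increase $W$. Hence $\lambda\le2^{-\ell-1-u}\mathbb P(v)$. The total penalty on the splits of $S^*$ is then at most
$$2\lambda\cdot2^uN\le2^{-\ell}N\,\mathbb P(v)\le k^{-7}\mathbb P(v).$$

Replace the subtree of $T$ at $v$ by $S^*$. By Lemma 3, and by (5) applied to both subtrees, $W$ increases by at least
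$$\mathbb P(v)\Big(\frac{\delta^a\varepsilon}3-8k^{-7}-k^{-7}\Big)\ge\mathbb P(v)\Big(\frac{k^{-6}}{2400}-9k^{-7}\Big).$$
This is positive for $k\ge k_0$, which contradicts the choice of $T$. $\square$

**Final Result.** Every blind set $\mathcal B$ has $\mathbb E|\mathbb E[y\mid x_{\mathcal B}]|\le1/k+k^{-7}$, and hence $\operatorname{err}(\mathcal B)\ge\frac12-\frac1k$.

*Part (a).* Consider a modified run of the wrapper, in which each subproblem is solved on the decoys in $\mathcal P$ only. Condition on the wrapper's random choices and on the positions of the decoys. The $M$ feature sets and the output of the modified run are then fixed, while the keys are placed uniformly among the other $p-N$ positions.

Any set of decoys is blind. A set of at most $\beta p$ features that contains all decoys holds at most a fraction $(\beta p-N)/(p-N)\le\beta$ of the other positions. By (4), all $M+1$ sets are blind except with probability $(M+1)(e/\eta)^{\eta k}\beta^{(1-2\eta)k}$.

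On this event, Lemma 4 shows that each subproblem has the same set of minimizers in the real and the modified run. By induction the two runs coincide, so the real output is blind.

*Part (b).* Every leaf is an intersection of at most $4D/3$ axis-parallel half-spaces. Such sets have $(np)^{O(D)}$ traces on $n$ points. By the Vapnik–Chervonenkis inequality, with probability at least $1-1/n$, all the probabilities $A_\pm=\mathbb P(L,\ y=\pm1)$ are simultaneously estimated to within $\xi=O(\sqrt{D\log(np)/n})$.

A leaf contributes $|A_+-A_-|^a/(A_++A_-)^{a-1}$ to the gain, and this function is $3$-Lipschitz in each argument. So every empirical risk is within $3\cdot2^{4D/3}\xi$ of the true risk, which is less than $\lambda/4$ when $C$ is large. By Lemma 4, all empirical minimizers on blind sets then use only decoys.

Repeat the argument for (a), conditioning also on the sampled decoy values and labels. These are independent of the permutation, and they determine the answers in the modified run.

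*Part (c).* For large $p$, each subproblem contains all relevant features with probability at least $\beta^k/2$. When it does, the true tree is feasible, so the solution has risk at most $2^D\lambda$. Its misclassification error is at most its risk for both values of $a$. $\square$

## Appendix C: Proof of Theorem 2

**The Construction.** We use $\ell$ address features, $K=k-\ell-1$ keys with signs $\sigma_1,\dots,\sigma_K$, and one further feature $x_0$. Each has two cells, separated at $0$.

For each $i\le K$, two values of $h$ receive $\phi_h=\sigma_i$. Half of the remaining values receive $\operatorname{sign}(x_0)$, and the other half receive $-\operatorname{sign}(x_0)$. Let $f=\phi_{H_wz}$, which has depth at most $\ell+t+1\le D$.

The hash is uniform, so it selects a key with probability $\delta K\le1/k$. Consequently $\operatorname{err}(\mathcal B)\ge\frac12-\frac1k$ whenever $x_0\notin\mathcal B$.

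**Lower Bound.** Call $\mathcal P$ *balanced* if it contains at least $\eta K$ keys and misses at least $\eta K$ keys. By (4), applied to $\mathcal P$ and to its complement, a uniform set fails to be balanced with probability at most $2(e/\eta)^{\eta k}\bar\beta^{(1-2\eta)k}$. It suffices to show that every solution on a balanced set splits only on keys.

Let $J$ be the set of missing keys. For $J$-good $w$, the hash is uniform given $x_0$, the keys in $\mathcal P$, and any one further key. Hence (5) applies with
$$g=\delta\sum_{i\notin J}\sigma_i .$$
For every grid tree on $\mathcal P$ rooted at a box $v$, adding the variances of successive splits gives
$$\sum_L\mathbb P(L\mid v)\,\mathbb E[g\mid L]^2=\mathbb E[g\mid v]^2+\delta^2\,\mathbb E[\text{number of key splits on the path from }v].$$

Suppose that an optimal grid tree has a non-key split. Let $v$ be a node with such a split whose ancestors all split on keys. Keep the shape of the subtree at $v$, and relabel each of its levels with a different key of $\mathcal P$ that is not used above $v$. This is possible because $d\le\eta k/2\le\eta K$.

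The size and the leaf probabilities are unchanged, and every path gains at least one key split. By (5), the gain increases by at least $\mathbb P(v)(\delta^2-8k^{-7})>0$. This is a contradiction.

Finally, let $T$ be any optimal tree. Since $\lambda>0$, Lemma 1 implies that almost surely $T_U$ is optimal and no split was deleted. So $T$ uses the same features as an optimal grid tree. This proves (a).

**Upper Bound.** The function $f$ is a sum of functions of at most $D$ features, so its orthogonal (ANOVA) components $f_A$ vanish for $|A|>D$. For each feature $i$ on which $f$ depends, choose $A\ni i$ with $f_A\ne0$.

Suppose that $\mathcal P$ contains all the relevant features, or that its relevant features are exactly $A$. For large $p$, this has probability at least
$$\tfrac12\max\{\beta^k,\ \beta^D(1-\beta)^k\}\ge\tfrac12\beta^D\bar\beta^k.$$

In either case, $\mathbb E[y\mid x_{\mathcal P}]$ is constant on the leaves of some tree on $\mathcal P$ of depth at most $D^2$. In the first case, take the true tree. In the second, locate each feature of $A$ among its at most $2^D$ cells by binary search.

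This tree has the largest possible gain. Every tree that avoids feature $i$ falls short of that gain by at least $\mathbb E f_A^2$. So if $2^{D^2+1}\lambda<\mathbb Ef_A^2$, every solution splits on feature $i$. A union bound over the at most $k$ choices of $i$ proves (b). $\square$

## Appendix D: Proof of Theorem 3

**Training Error.** In round $m$, let $\omega_i$ be the normalized weights, $g_m$ the function added to $F$, and $G_m$ the weighted gain of the fitted tree. Then
$$G_m=\sum_i\omega_i\,g_m(x^i)^2=\sum_i\omega_i\,y^ig_m(x^i).$$
For $|s|\le1$ we have $e^{-s}\le1-s+\frac34s^2$. So the round multiplies $Z=\frac1n\sum_i\exp(-y^iF(x^i))$ by at most $1-G_m/4$.

Cut each path of the true tree at its first split on a feature outside $\mathcal P$. The resulting tree is feasible. Each true leaf that survives is pure, and contributes its whole weight to the gain. A given leaf survives with probability at least
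$$\prod_{i=0}^{D-1}\frac{\beta p-i}{p-i}\ge\beta^D\Big(1-\frac{D^2}{2\beta p}\Big)\ge\frac{\beta^D}2 .$$
Thus $\mathbb E[G_m\mid\text{past}]\ge\beta^D/2$. At the end, $\mathbb EZ\le(1-\beta^D/8)^M\le\rho$, and $Z$ bounds the training error of $\operatorname{sign}F$.

**Generalization.** The $M$ trees can partition $n$ points in $(np)^{O(M2^D)}$ ways. Given the partitions, $\operatorname{sign}F$ is a linear threshold function of at most $M2^D$ indicators. Such classifiers therefore induce $(np)^{O(M2^D)}$ labelings of $n$ points. By the Vapnik–Chervonenkis inequality, the misclassification error $e_F$ of $\operatorname{sign}F$ satisfies
$$\mathbb E\,e_F\le\rho+O\Big(\sqrt{M2^D\log(np)/n}\Big).$$

**Final Result.** Let $x$ be a fresh point, and obtain $x'$ by resampling its features outside $\mathcal B$. Since the features are independent, $x'$ has the same law as $x$. Since $F(x')=F(x)$, we get $\mathbb P(f(x)\ne f(x'))\le2e_F$.

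Hence some fixed value of the features outside $\mathcal B$ turns the true tree into a tree of depth at most $D$ on $\mathcal B$ with error at most $2e_F$. Uniform convergence over all trees of depth at most $D$ shows that the returned tree is worse by $O(\sqrt{2^D\log(np)/n})$ in expectation. Each round adds fewer than $2^D$ features to $\mathcal B$, which completes the proof. $\square$
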